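# THE EXCHANGE RATE BETWEEN BARRIER PARAMETER AND RIEMANNIAN LENGTH ON THE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how short the central paths of the $n$-dimensional hypercube, without further constraints, can be in the Hessian metric of a $\nu$-self-concordant barrier. For all $\nu\ge n\ge2$, the least possible coefficient of $\ln(1/\epsilon)$, as the accuracy $\epsilon$ tends to zero, is
$$1+\frac{\ln n}{\ln\left(1+\sqrt\nu\,\ln n/n\right)}$$
up to absolute constant factors. It has order $n/\sqrt\nu$ for $\nu\le(n/\ln n)^2$, so a larger parameter allows fewer short steps. The construction extends in two ways. Every polytope given by $m$ inequalities has an explicit barrier with parameter $O_\delta(m^{2+\delta})$ for which the coefficient is $O(1/\delta)$ along all segments leaving the analytic center. The exponent 2 cannot be lowered. Every convex body has a barrier with parameter polynomial in $n$ whose central paths have length $O(\ln(n/\epsilon))$. These results concern lengths and Newton steps, not arithmetic cost.

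**Keywords:** Interior point methods, self-concordant barrier, Riemannian distance, central path.

## 1 Introduction

Nesterov and Nemirovskii [8] showed that a $\nu$-self-concordant barrier yields a method with $O(\sqrt\nu\ln(\nu/\epsilon))$ Newton steps. The search for better barriers has therefore been a search for smaller parameters, see [2], [5], [6], [12]. On the hypercube that search ends at $\nu=n$.

Nesterov and Todd [10] observed that a number of short steps is essentially a length in the Hessian metric, and [9] compares central paths with geodesics for a given barrier. Papa Quiroz and Oliveira [11] asked for alternatives to the logarithm. They found the barrier $\sum_i(2x_i-1)\ln(x_i/(1-x_i))$, whose metric on $(0,1)^n$ is flat and has explicit geodesics. In that metric, as in the logarithmic one, approaching a vertex costs a length of about $\sqrt n\ln(1/\epsilon)$. Can another barrier improve this geometry, and by how much?

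The known lower bounds do not decide the question. The bound in [3] is specific to the logarithm. Those in [1], [14] cover general barriers, but use exponentially large values of $\ln(1/\epsilon)$. In the other direction, fewer than $\sqrt n$ iterations are known to suffice for some structured problems, see [13] and its references. We know of no published barrier for the hypercube whose coefficient of $\ln(1/\epsilon)$ is $o(\sqrt n)$.

We find the best coefficient on the hypercube for every value of the parameter. The idea is to replace a convex function, along each ray, by the maximum of a sparse family of its tangent lines, and then to round the corners. A change of slope of size $J$ costs a length of order $\sqrt J$ when it is spread evenly, but only $\ln J$ when it is concentrated in a corner. The price is a parameter of order $J^2$. Making a Riemannian metric cheap along chosen curves is a device that goes back to Hedlund [4]. Here the metric must also remain a self-concordant Hessian.

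Section 2 states the results, and Section 3 proves the lower bounds. Section 4 gives a criterion for self-concordance. We apply it to polytopes in Section 5 and to central paths in Section 6. Section 7 converts lengths into iterations.

### 1.1 Notation

1. $\Omega\subset\mathbb R^n$ is nonempty, bounded, open and convex, and $h_\Omega(y)=\sup_{x\in\Omega}y^Tx$.
2. From now on the hypercube is $(-1,1)^n$, and $e=(1,\dots,1)$.
3. $D^kF(x)[v]$ is the $k$-th derivative of $F$ at $x$ in the direction $v$.
4. $C$ denotes absolute constants, which may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$.

### 1.2 Basic facts on self-concordance

A $C^3$ function $F$ on an open convex set is *self-concordant* if its Hessian is positive definite, it tends to infinity at the boundary, and $|D^3F[v]|\le2(D^2F[v])^{3/2}$. It is a *$\nu$-barrier* if also $DF[v]^2\le\nu D^2F[v]$. Lengths are measured with $\|v\|_x=(D^2F(x)[v])^{1/2}$. We use the following facts from [7, Chapter 4], [8, Chapter 2] and [6].

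**(F1)** If $r=\|v\|_x<1$, then $x+v$ is in the domain and $(1-r)\|\cdot\|_x\le\|\cdot\|_{x+v}\le(1-r)^{-1}\|\cdot\|_x$. Hence the logarithm of any positive affine function is 1-Lipschitz in this metric.

**(F2)** The conjugate $F^*$ is self-concordant on the range of $\nabla F$, which is open and convex. The Hessians at corresponding points are mutually inverse. Thus $\nabla F$ is an isometry, and $F$ is a $\nu$-barrier exactly when $D^2F^*(y)[y]\le\nu$ for all $y$.

**(F3)** For a $\nu$-barrier on $\Omega$, we have $\nu\ge1$ and $DF(x)[z-x]\le\nu$ for $z\in\bar\Omega$. If $DF(x)[z-x]\ge0$, then $\|z-x\|_x\le3\nu$.

**(F4)** Every $\Omega\subset\mathbb R^n$ has an $n$-barrier.

Let $\chi$ be the conjugate of $-\ln(1-t^2)$. Then
$$\chi'(s)=\frac{s}{1+\sqrt{1+s^2}},\qquad \chi''(s)\asymp(1+|s|)^{-2},\qquad s^2\chi''(s)\le1 .$$
For a Euclidean norm $|\cdot|$ and $a>0$, the function $\Gamma(y)=\chi(a|y|)$ is self-concordant on $\mathbb R^n$, being conjugate to the barrier of a ball. In its metric, $[0,y]$ has length $\lesssim\ln(2+a|y|)$. If $a|y|\ge1$ and $v=\alpha'y+w'$ with $w'\perp y$, differentiation gives
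$$D^2\Gamma[v]\asymp\alpha'^2+\frac a{|y|}|w'|^2,\qquad |D^3\Gamma[v]|\lesssim|\alpha'|\,D^2\Gamma[v].\tag{1.1}$$

Finally, suppose two Euclidean norms $\|\cdot\|$ and $\|\cdot\|'$ agree within a factor $\kappa$. Let $v=\alpha y+w=\alpha'y+w'$ be the respective orthogonal decompositions. Then
$$\kappa^{-1}\|w\|\le\|w'\|'\le\kappa\|w\|,\qquad|\alpha-\alpha'|\le\kappa\|w\|/\|y\|'.\tag{1.2}$$

## 2 Definition of the problem and the results

Consider the maximization of $c^Tx$ over $\bar\Omega$. The central path of a barrier $B$ is
$$x(\tau)=\arg\max_x\{\tau c^Tx-B(x)\}=\nabla B^*(\tau c),\qquad\tau\ge0 .$$
Put $\mathrm{gap}(x)=h_\Omega(c)-c^Tx$. Let $L_B(\epsilon)$ be the supremum, over $c\ne0$, of the length of this path from $x(0)$ to the point where the gap is $\epsilon\,\mathrm{gap}(x(0))$. Define
$$\rho(B)=\limsup_{\epsilon\to0}\frac{L_B(\epsilon)}{\ln(1/\epsilon)} .$$
The classical estimates are $1\le\rho(B)\le\sqrt\nu$.

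**Theorem 2.1** *For all $\nu\ge n\ge2$,*
$$\inf\{\rho(B):B\text{ is a }\nu\text{-barrier on }(-1,1)^n\}\ \asymp\ 1+\frac{\ln n}{\ln(1+\eta)},\qquad\eta=\frac{\sqrt\nu\,\ln n}{n}.$$

The optimal coefficient thus has order $\sqrt n$ at $\nu=n$, order $n^{1/4}$ at $\nu=n^{3/2}$, order $\ln n/\ln\ln n$ at $\nu=n^2$, and order $1/\delta$ at $\nu=n^{2+\delta}$ for fixed $0<\delta\le1$ and large $n$.

**Theorem 2.2** *Let $\Omega$ be given by $m\ge3$ linear inequalities, with analytic center $x^0$, and let $0<\delta\le1$. There is an explicit barrier on $\Omega$, with parameter at most $C_\delta m^{2+\delta}$, such that for every $z\in\bar\Omega$ and $0<\epsilon<1$ the segment from $x^0$ to $x^0+(1-\epsilon)(z-x^0)$ has length at most*
$$C\delta^{-1}\ln(1/\epsilon)+C_\delta\,m^{1/2+\delta}.$$
*If the inequalities come in pairs symmetric about $x^0$, the barrier can be chosen so that the last term is $C_\delta\ln m$.*

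Here $C_\delta$ depends only on $\delta$. When $z$ minimizes a convex function, the endpoint of the segment has relative error at most $\epsilon$. Barriers and segments both restrict to affine subspaces. So a single barrier on the hypercube, with parameter $O_\delta(n^{2+\delta})$, places an $\epsilon$-solution within distance $O_\delta(\ln(n/\epsilon))$ of the center, for every problem of the form treated in [11] in which the center is feasible. Proposition 3.1 shows that the exponent 2 is optimal.

**Theorem 2.3** *Every $\Omega\subset\mathbb R^n$, $n\ge2$, has a barrier $B$ with parameter at most $n^C$ and $L_B(\epsilon)\lesssim\ln(n/\epsilon)$ for all $0<\epsilon<1$.*

By (F1), every curve that reduces the gap by the factor $\epsilon$ has length at least $\ln(1/\epsilon)$, for every barrier. For $\epsilon\le1/n$, the paths of Theorem 2.3 are therefore within an absolute factor of the shortest curves of any barrier.

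## 3 Geometric properties: the lower bounds

Let $B$ be a $\nu$-barrier on $(-1,1)^n$. By (F3), $\partial_iB\ge-\nu$ wherever $x_i=0$. By (F1), $\partial_i^2B\ge(1-x_i)^{-2}$. Hence
$$\partial_iB(x)\ge\frac1{1-x_i}-1-\nu\qquad\text{if }x_i\ge0.\tag{3.1}$$

**Proposition 3.1** *The distance from $0$ to $(1-\epsilon)e$ is at least $\frac n{\sqrt\nu}\left(\ln(1/\epsilon)-1-\nu\right)$.*

**Proof.** Integrate (3.1), one coordinate at a time, and use that $B$ is $\sqrt\nu$-Lipschitz in its own metric. ■

**Proposition 3.2** *The lower bound in Theorem 2.1 holds.*

**Proof.** Write $\rho=\rho(B)\ge1$. Take $c=e$ and $t=\ln\tau$, and set
$$G(t)=\tau\,\mathrm{gap}(x(\tau)),\qquad r(t)^2=D^2B^*(\tau e)[\tau e].$$
Then $r$ is the speed of the path with respect to $t$. Differentiation and (F2) give
$$G'=G-r^2,\qquad r\le\sqrt\nu,\qquad|(\ln r)'|\le1+r.\tag{3.2}$$
Since $\nabla B(x(\tau))=\tau e$, (3.1) gives $1-x_i(\tau)\ge1/(\tau+1+\nu)$. Together with (F3), this shows that $n/2\le G\le\nu$ for $\tau\ge1+\nu$. We consider only such $\tau$.

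It follows that $\ln(1/\epsilon)=t+O(1)$ along the path, so the upper long-run mean of $r$ is at most $\rho$. By (3.2), the upper long-run mean of $G$ is at most $\rho\sqrt\nu$. In particular,
$$\rho\ge\frac n{2\sqrt\nu}=\frac{\ln n}{2\eta},$$
which settles the case $\eta\le1$.

Put $a=4\ln(7\rho\sqrt\nu/n)>1$. The function $r/\rho+G/(\rho\sqrt\nu)$ has upper long-run mean at most 2. So there is an interval of length $a$ on which $r$ has mean at most $3\rho$ and $G$ has mean at most $3\rho\sqrt\nu$.

If $r^2\le n/4$ throughout that interval, then $G'\ge G/2$ there. The mean of $G$ is then at least $(n/2)\exp(a/4)>3\rho\sqrt\nu$, a contradiction. Thus $r>\sqrt n/2$ at one point of the interval, and $r\le3\rho$ at some point of it. By (3.2),
$$\ln\frac{\sqrt n}{6\rho}\le a+3\rho a,\qquad\text{whence}\qquad\ln n\le48\rho\ln\frac{7\rho\sqrt\nu}n .$$
For $\eta\ge1$, either $\rho\ge\ln n$, or this inequality gives $\rho\ge\ln n/(48\ln(7\eta))$. Both alternatives imply the claim. ■

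## 4 A criterion for self-concordance

We first construct the function that rounds the corners.

**Lemma 4.1** *Let $\omega\ge1$, $J\ge4\omega^2$ and $Q\ge2$. There is a convex $C^3$ function $\psi$ on $\mathbb R$ with $\psi=0$ on $(-\infty,J/4]$, $\psi'=1$ on $[2QJ,\infty)$ and $\psi'(J/2)\le2/3$, such that for $u>0$:*

1. *$u^2\psi''(u)\lesssim J^2/\omega^2$, and $u^2\psi''(u)\gtrsim1$ on $[J/2,QJ]$;*
2. *$|\psi'''(u)|\lesssim\psi''(u)^{3/2}+u^{-3}$;*
3. *$\sqrt{\psi''(u)}\lesssim1/J+\min\{\psi'(4u)-\psi'(u),\ \psi'(u)-\psi'(u/4)\}$;*
4. *$\int\sqrt{\psi''}\lesssim\omega+\ln(QJ)$.*

**Proof.** Let $d(u)=\big(\omega^2+(|u-J|-\omega^2)_+^2\big)^{1/2}$. This function is $C^1$ and 1-Lipschitz. Choose a smooth $\zeta$ with values in $[0,1]$, equal to 1 on $[J/2,QJ]$, supported in $[J/4,2QJ]$, and with $|\zeta'(u)|\lesssim1/u$. Define $\psi''=\gamma\zeta/d^2$, where $\gamma$ makes the integral equal to 1.

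The integral of $d^{-2}$ is 2 over $|u-J|\le\omega^2$, and $2+\pi/\omega$ over $\mathbb R$. So $1/6\le\gamma\le1/2$ and $\psi'(J/2)\le2/3$.

We have $d\ge\omega$ everywhere, $d\lesssim u$ for $u\ge J/2$, and $d\ge u/4$ outside $(J/2,2J)$. These bounds give 1 and 2. Direct integration gives 4.

Statement 3 is clear if $d(u)\ge J/8$. Otherwise, the two intervals of length $d(u)$ adjacent to $u$ lie in $[J/2,2J]\cap[u/4,4u]$. On each of them $\psi''\ge\gamma/(4d(u)^2)$, and 3 follows. ■

**Lemma 4.2** *Let $H_0,\dots,H_l$, $l\ge1$, be convex $C^3$ functions near a point. Put*
$$U_k=H_{k+1}-H_k,\qquad\Phi=H_0+\sum_{k<l}\psi(U_k).$$
*Suppose that at this point the $U_k$ are positive and $U_k\ge4U_{k+1}$. Then there are weights $\lambda_k\ge0$ with sum 1 such that*
$$\nabla\Phi=\sum\lambda_k\nabla H_k,\qquad D^2\Phi[v]=\sum\lambda_kD^2H_k[v]+\sum\psi''(U_k)DU_k[v]^2.\tag{4.1}$$
*Suppose also that $v$ and a number $E\ge0$ satisfy, for all $k$,*
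$$|D^3H_k[v]|\le E\,D^2H_k[v],\qquad D^2H_k[v]\le JE^2,\qquad|DU_k[v]|\le EU_k.\tag{4.2}$$
*Then $|D^3\Phi[v]|\lesssim l\,(D^2\Phi[v]+E^2)^{3/2}$.*

**Proof.** Formula (4.1) holds with $\lambda_k=\psi'(U_{k-1})-\psi'(U_k)$, where we read $\psi'(U_{-1})=1$ and $\psi'(U_l)=0$. By homogeneity we may assume $D^2\Phi[v]+E^2\le1$ and prove the bound $Cl$. Omitting $v$,
$$D^3\Phi=\sum\lambda_kD^3H_k+3\sum\psi''(U_k)\,DU_k\,D^2U_k+\sum\psi'''(U_k)\,DU_k^3 .$$
The first sum is at most 1 in absolute value.

We have $\sqrt{\psi''(U_k)}\,|DU_k|\le1$. By Lemma 4.1(3), also $\sqrt{\psi''(U_k)}\lesssim1/J+\min\{\lambda_k,\lambda_{k+1}\}$. So each term of the second sum has absolute value at most a constant times
$$(\lambda_k+1/J)D^2H_k+(\lambda_{k+1}+1/J)D^2H_{k+1}\le3 .$$
Each term of the third sum is bounded by a constant, by Lemma 4.1(2) and the last inequality in (4.2). ■

The functions $H_k$ will come from tangent lines. Let $f$ be $C^3$ on an open convex set containing 0, with positive definite Hessian, $f(0)=0$ and $\nabla f(0)=0$. Put
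$$I(y)=Df(y)[y]-f(y),\qquad\text{so that}\qquad\frac{d}{dt}I(ty)=t\,D^2f(ty)[y].$$
Assume that $I$ increases to infinity along every ray within the domain. For $y\ne0$ and $\beta\ge0$, define $t(\beta)\ge0$ by $I(t(\beta)y)=\beta$, and set
$$h(\beta,y)=Df(t(\beta)y)[y].$$
On each ray, $h(\beta,\cdot)-\beta$ is the tangent line of $f$ with intercept $-\beta$. Let $v=\alpha_t(v)y+v_t$ be the orthogonal decomposition with respect to $\nabla^2f(ty)$.

**Lemma 4.3** *For $\beta>0$, the function $h=h(\beta,\cdot)$ is convex, positively homogeneous, and $C^3$ away from 0. With $t=t(\beta)$,*
$$\nabla h=\nabla f(ty),\quad D^2h[v]=t\,D^2f(ty)[v_t],\quad D^3h[v]=t^2D^3f(ty)[v_t]-3\alpha_t(v)D^2h[v].\tag{4.3}$$
*For $0\le\beta<\beta'$, the difference $u=h(\beta',\cdot)-h(\beta,\cdot)$ satisfies*
$$u(y)=\int_\beta^{\beta'}\frac{d\gamma}{t(\gamma)},\qquad Du(y)[v]=\int_\beta^{\beta'}\alpha_{t(\gamma)}(v)\frac{d\gamma}{t(\gamma)}.\tag{4.4}$$

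**Proof.** We have $h(y)=\min_{t>0}(f(ty)+\beta)/t$, a partial minimum of the perspective of $f+\beta$. This gives convexity, homogeneity and the gradient. By the implicit function theorem, $t$ is $C^2$ in $y$, with $Dt[v]=-t\alpha_t(v)$. Thus $D(ty)[v]=tv_t$, and
$$D^2h[v]=t\min_\alpha D^2f(ty)[v-\alpha y].$$
Differentiate once more, holding the minimizing $\alpha$ fixed, to finish (4.3). For (4.4), integrate $\frac d{dt}Df(ty)[v]=\alpha_t(v)D^2f(ty)[y]$ and substitute $\gamma=I(ty)$. Taking $v=y$ gives the formula for $u$. ■

**Conventions for Sections 5 and 6.** The number $R$ exceeds a sufficiently large absolute constant $R_0$. We write $X\sim Y$ for $R^{-C}Y\le X\le R^CY$. The weight $\Lambda$ is a power of $R$ with an absolute exponent, which is fixed last. The exponents in the estimates that precede this choice do not depend on $\Lambda$. An index is *active* at a point if the corresponding argument of $\psi$ lies in $[J/4,2QJ]$.

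## 5 A self-concordant barrier for polytopes

In this section we prove Theorem 2.2. Translate $x^0$ to 0 and normalize the slacks as $s_i=1-a_i^Tx$. Then $\sum a_i=0$. Put $\sigma=\min_is_i$, so that each nonzero $x\in\Omega$ equals $(1-\sigma)z$ with $z\in\partial\Omega$. With $p=\ln m$, let
$$f(x)=-\sum_i\ln s_i+\frac mp\ln\Big(\frac1m\sum_is_i^{-p}\Big).$$
The second term, a standard soft maximum, makes the growth of $f$ comparable on all rays. Let $|v|_{x,2}$ and $|v|_{x,\infty}$ be the $\ell_2$ and $\ell_\infty$ norms of the vector $\xi_i=a_i^Tv/s_i$. Note that $|x|_{x,\infty}\le1/\sigma$.

**Lemma 5.1** *We have*
$$|Df[v]|\le2m|v|_{x,\infty},\quad|v|_{x,2}^2\le D^2f[v]\le3pm|v|_{x,\infty}^2,\quad|D^3f[v]|\le8p|v|_{x,\infty}D^2f[v].$$
*The slope $g(\sigma)=Df(x)[z]$ satisfies $I(x)\le g(\sigma)\le2m/\sigma$. If $\sigma\le1/100$, then*
$$I(x)\asymp g(\sigma)\asymp m/\sigma,\qquad D^2f(x)[x]\gtrsim m/\sigma^2.$$

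**Proof.** Let $\mathbb E$ denote the mean under the probabilities $\pi_i$ proportional to $s_i^{-p}$. Then
$$Df[v]=\sum\xi_i+m\,\mathbb E\xi,\qquad D^2f[v]=\sum\xi_i^2+m(\mathbb E\xi^2+p\,\mathrm{Var}\,\xi),$$
$$D^3f[v]=2\sum\xi_i^3+m\big(2\mathbb E\xi^3+3p\,\mathrm{Cov}(\xi,\xi^2)+p^2\mathbb E(\xi-\mathbb E\xi)^3\big).$$
The covariance and the third central moment are each at most $2|v|_{x,\infty}\mathrm{Var}\,\xi$ in absolute value. This gives the first three estimates.

Since $a_i^Tz\le1$, we have $g\le2m/\sigma$, and so $0\le f\le2m\ln(1/\sigma)$. The entropy of $\pi$ is at most $p$, so $\mathbb E\ln(1/s)\ge\ln(1/\sigma)-1$. By Jensen's inequality, $\mathbb E(1/s)\ge1/(3\sigma)$. For $v=x$ we have $\xi_i=1/s_i-1$, and $\sum\xi_i\ge0$ because $\sum s_i=m$. The remaining claims follow. ■

### 5.1 Definition of the barrier

Take $R\ge R_0\ln m$, $Q=R^2$ and $\omega=1$. Let $K\le R_0$ be a large absolute constant, and put
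$$\beta_0=0,\qquad\beta_k=KmR^{k+1}\ln R\quad(k\ge1),\qquad\ell_k=h(\beta_k,\cdot)-\beta_k .$$
In particular $\ell_0=0$. On the ray through $z\in\partial\Omega$, let $x_k=(1-\sigma_k)z$ be the point where $\ell_k$ touches $f$, and let $g_k=g(\sigma_k)$. Then $g_0=0$. For $k\ge1$, Lemma 5.1 gives $g_k\asymp\beta_k\asymp m/\sigma_k$. Moreover,
$$\ell_{k+1}(z)-\ell_k(z)=\int_{\sigma_{k+1}}^{\sigma_k}g(\sigma)\,d\sigma+\sigma_{k+1}g_{k+1}-\sigma_kg_k\asymp m\ln R$$
for all $k\ge0$. None of these implied constants depends on $K$.

Choose $J\asymp\Lambda m\ln R$ such that $J\le\Lambda(\ell_{k+1}(z)-\ell_k(z))$ for all $k$ and $z$. Define
$$V_k=J+\Lambda(\ell_k-\ell_{k+1}).$$
At $x=(1-\sigma)z$ we obtain
$$\mu_k-CJ\le V_k\le\mu_k,\qquad\text{where}\quad\mu_k=\Lambda(g_{k+1}-g_k)\sigma\asymp KR^{k+2}J\sigma.\tag{5.1}$$
Fix $K$ so large that all $V_k>2QJ$ when $\sigma\ge1/2$. Our barrier will be a multiple of $\Phi+\Gamma$, where
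$$\Phi=\sum_{k\ge0}\int_{V_k}^\infty(1-\psi'(u))\,du$$
and the *core* $\Gamma$ is
$$\Gamma(x)=\Lambda\sum_i\chi(a_i^Tx)\ \text{ in general},\qquad\Gamma(x)=\chi(\Lambda\sqrt m\,|x|_{0,2})\ \text{ in the symmetric case}.$$

The sum $\Phi$ is locally finite and vanishes for $\sigma\ge1/2$, so it is $C^3$ on $\Omega$. For each fixed $k$, (5.1) gives $V_k<J/4$ when $\sigma$ is small. Hence $\Phi\to\infty$ at the boundary. Both cores are self-concordant on $\mathbb R^n$.

### 5.2 Proof of Theorem 2.2

*Active indices.* Fix $x$. By (5.1), $V_k\ge J/4$ implies $V_{k+1}\ge4V_k$. Also, the first index $j$ with $V_j\ge J/2$ satisfies $V_j\le QJ$, unless $j=0$. If no index is active, it follows that $\Phi=0$ near $x$, and the self-concordance inequality holds there.

Otherwise the active indices form an interval $[k_0,k_1]$ of bounded length. Near $x$,
$$\Phi=\Lambda\ell_{k_1+1}+\sum_{k=k_0}^{k_1}\psi(V_k)+\text{const}.$$
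This has the form required in Lemma 4.2, for the functions $\Lambda\ell_{k_1+1},\dots,\Lambda\ell_{k_0}$ in that order, up to additive constants.

Write $v=\alpha x+w$, orthogonally for $|\cdot|_{x,2}$, and let $N=|w|_{x,2}$. For $k\in[k_0,k_1+1]$ with $k\ge1$, we have $\sigma_k\sim\sigma$ and $x_k=tx$ with $t\in[1/2,2]$. Hence $s_i(x_k)\sim s_i(x)$ for all $i$. Lemma 5.1 and the Cauchy–Schwarz inequality give $|\alpha_t(w)|\le\sigma_kR^CN$. Since $v_t=w-\alpha_t(w)x$, we get $|v_t|_{x_k,\infty}\le R^CN$. Now (4.3) yields
$$R^{-C}N^2\le D^2\ell_k[v]\le mR^CN^2,\qquad|D^3\ell_k[v]|\le(3|\alpha|+R^CN)D^2\ell_k[v].\tag{5.2}$$
For active $k$, (5.1) and the gradient bound in Lemma 5.1 give
$$|DV_k[x]|=\mu_k\frac{1-\sigma}\sigma\asymp\frac{V_k}\sigma,\qquad|DV_k[w]|\le V_kR^CN.\tag{5.3}$$
So (4.2) holds with $E=C|\alpha|/\sigma+R^CN$.

*Self-concordance.* Let $S=D^2(\Phi+\Gamma)[v]$. We claim that
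$$\Lambda R^{-C}N^2\le S,\qquad\alpha^2/\sigma^2\le CS+R^CN^2.\tag{5.4}$$

If $k_0=0$, then $R^{-C}\le\sigma\le1/2$, and both cores satisfy
$$\Lambda R^{-C}N^2\le D^2\Gamma[v],\qquad\alpha^2\le CD^2\Gamma[v]+R^CN^2.\tag{5.5}$$
For the general core, use $1+|a_i^Tx|\le2s_i/\sigma$ and $|x|_{x,2}\ge1$. They give $D^2\Gamma[v]\ge\Lambda R^{-C}(\alpha^2+N^2)$, and we take $\Lambda$ large. For the symmetric core, use (1.1) and (1.2), together with $1/2\le|x|_{0,2}\le\sqrt m$ and $|\cdot|_{0,2}\sim|\cdot|_{x,2}$.

The first inequality in (5.4) follows from (5.5) if $k_0=0$, and from (4.1) and (5.2) otherwise.

For the second, suppose that some $V_j\in[J/2,QJ]$. Then $(DV_j[v]/V_j)^2\lesssim S$ by Lemma 4.1(1), and (5.3) gives the claim. In the remaining case $V_0>QJ$. Then $k_0=0$ and $\sigma\gtrsim1$, so (5.5) applies.

We now fix the exponent of $\Lambda$ so large that (5.4) implies $E^2\lesssim S$. By Lemma 4.2, an absolute multiple $B$ of $\Phi+\Gamma$ is self-concordant.

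*Parameter.* By (4.1) and Lemma 5.1, $|D\Phi[v]|\le\Lambda mR^C|v|_{x,\infty}$. Both cores satisfy $|D\Gamma[v]|\le2\Lambda m|v|_{x,\infty}$. By (F1), $|v|_{x,\infty}^2\le D^2B[v]$. So the parameter of $B$ is at most $m^2R^{C_1}$, where $C_1$ is absolute and may be taken to satisfy $\Lambda\le R^{C_1}$.

*Length.* Along a ray the $\ell_k$ are affine and the $V_k$ are monotone. On the part where $\sigma\ge\epsilon$, at most $C+\ln(1/\epsilon)/\ln R$ indices are ever active. By (4.1) and Lemma 4.1(4), each contributes at most $C\ln(mR)$ to the length.

The symmetric core contributes at most $C\ln(mR)$. Since $\sum|a_i^Tz|\le2m$, the general core contributes at most a constant times
$$\sqrt\Lambda\int_0^1\Big(\sum_i\frac{|a_i^Tz|}t\Big)^{1/2}dt\lesssim\sqrt{\Lambda m}.$$
The choice $R=\max\{R_0\ln m,\ m^{\delta/C_1}\}$ completes the proof. ■

## 6 The Central Path

Central paths correspond to rays in the conjugate variables, so we now work with a conjugate barrier. We start from a $\vartheta$-barrier $B_0$, minimized at 0 and with $B_0(0)=0$, in one of two settings.

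- **(H)** $\Omega=(-1,1)^n$, $B_0=-\sum\ln(1-x_i^2)$, $\vartheta=n$ and $R\ge R_0$.
- **(G)** $\Omega$ and $B_0$ are arbitrary, $\nabla^2B_0(0)$ is the identity, and $R\ge R_0\vartheta$.

**Proposition 6.1** *There is an absolute constant $C_2$ with the following property. In either setting, and for $1\le\omega\le\sqrt\vartheta$, the set $\Omega$ has a barrier $B$ with parameter at most $(R^{C_2}\vartheta/\omega)^2$ and*
$$L_B(\epsilon)\lesssim\big(\omega+\ln(\vartheta R)\big)\Big(1+\frac{\ln(1/\epsilon)}{\ln R}\Big)+L_0 .$$
*Here $L_0$ is finite and independent of $\epsilon$ in (H), and $L_0=0$ in (G).*

The proof occupies the next two subsections.

### 6.1 Uniform growth

Put $f_0=B_0^*$. By (F2), $\phi(t)=f_0(ty)$ satisfies $\phi''\le\vartheta/t^2$. So $\phi'(1)\le\phi'(1/2)+\vartheta\le2\phi(1)+\vartheta$. Consequently, for $t\ge1$,
$$Df_0(y)[y]\le2f_0(y)+\vartheta,\qquad2\vartheta+f_0(ty)\le t^2(2\vartheta+f_0(y)).\tag{6.1}$$
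Define
$$f=\varphi(f_0),\qquad\varphi(s)=s-\vartheta\ln\Big(1+\frac s{2\vartheta}\Big).$$
Then $1/2\le\varphi'<1$ and $\varphi''=\vartheta/(2\vartheta+s)^2$. In this section we write
$$\|v\|_y^2=D^2f(y)[v]=\varphi'D^2f_0[v]+\varphi''Df_0[v]^2.\tag{6.2}$$
Differentiating again gives
$$|D^3f[v]|\lesssim|D^3f_0[v]|+\frac{|Df_0[v]|}{2\vartheta+f_0}\|v\|_y^2\lesssim\|v\|_y^3.\tag{6.3}$$
By (6.1), (6.2) and $Df_0(y)[y]\ge f_0(y)$,
$$\|y\|_y^2\le5\vartheta,\qquad\text{and}\qquad\|y\|_y^2\ge\vartheta/9\ \text{ if }f_0(y)\ge\vartheta.\tag{6.4}$$

**Lemma 6.2** *If $t\sim1$, then $\|\cdot\|_{ty}\sim\|\cdot\|_y$.*

**Proof.** We may assume $t\ge1$ and $y\ne0$. First consider $|v|_y=D^2f_0(y)[v]^{1/2}$. In (H), $f_0=\sum\chi(y_i)$, and $|\cdot|_{ty}\sim|\cdot|_y$ is immediate.

In (G) we compare ellipsoids with caps, in the spirit of [14]. Take the objective $c=y$, and let $g\ge g'$ be the gaps at $\nabla f_0(y)$ and $\nabla f_0(ty)$. By (F1) and (F3), the cap $\{z\in\bar\Omega:\mathrm{gap}(z)\le g\}$ has width between $|v|_y$ and $6\vartheta|v|_y$ in the direction $v$. The same holds for $g'$ and $|v|_{ty}$.

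The second cap lies in the first, and it contains a homothetic copy of the first with ratio $g'/g$. Self-concordance along the ray gives $|y|_{ty}\ge|y|_y/(t\sqrt\vartheta)$. Hence $g'/g\ge1/(6t\vartheta^{3/2})$. Since $\vartheta\le R$, we again obtain $|\cdot|_{ty}\sim|\cdot|_y$.

It remains to compare the last term in (6.2). Its coefficient changes by a factor $\sim1$, by (6.1). Also $\varphi''\le1/\vartheta$, and
$$|Df_0(ty)[v]-Df_0(y)[v]|\le\int_1^t|y|_{sy}|v|_{sy}\,ds\le\sqrt\vartheta R^C|v|_y .$$
The lemma follows. ■

Apply Lemma 4.3 to $f$. Put $\beta=5\vartheta\ln R$ and
$$t_k=t(k\beta),\qquad h_k=h(k\beta,\cdot),\qquad u_k=h_{k+1}-h_k\qquad(k\ge0).$$
Thus $h_0=0$. The derivative of $I(ty)$ with respect to $\ln t$ is $\|ty\|_{ty}^2$. At the point of the ray where $f_0=\vartheta$, we have $I\le3\vartheta\le\beta$. Therefore (6.1) and (6.4) give, for $\gamma>0$ and $k\ge1$,
$$t(\gamma+\beta)\ge Rt(\gamma),\qquad t_{k+1}\le R^{45}t_k,\qquad\vartheta\le f_0(t_1y)\le R^C\vartheta.$$
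We combine this with (4.4), and for $k=0$ also with $t_1u_0=Df(t_1y)[t_1y]$. The result is
$$u_k\sim\beta/t_{k+1},\qquad Ru_{k+1}\le u_k\le R^Cu_{k+1}\qquad(k\ge0).\tag{6.5}$$

By (F3), at $y_1=t_1y$ we have $h_\Omega(y_1)\le Df_0(y_1)[y_1]+\vartheta\le4h_1(y_1)$. Since $\varphi'(s)\to1$ as $s\to\infty$, the $h_k$ increase to $h_\Omega$. Hence
$$h_\Omega/4\le h_1\le h_\Omega,\qquad h_\Omega-h_k\le2R^{-k}h_\Omega.\tag{6.6}$$

### 6.2 Construction of the barrier

Set $J=\Lambda\beta$ and $H_k=\Lambda h_k$ for $k\ge1$. As core take
$$H_0(y)=\Lambda f(y/8)\ \text{ in (H)},\qquad H_0(y)=\chi(\Lambda|y|/8)\ \text{ in (G)}.$$
In (G), facts (F1) and (F3) give $|y|\le h_\Omega(y)\le3\vartheta|y|$. In both settings, by (6.4) and (6.6),
$$0\le H_0\le DH_0[y]\le H_1/2,\qquad D^2H_0[y]\le J.\tag{6.7}$$

Let $U_k=H_{k+1}-H_k$. By (6.5) and (6.7), there is $Q=R^C$ such that
$$(R/2)U_{k+1}\le U_k\le QU_{k+1},\qquad U_k/2\le DU_k[y]\le2U_k.\tag{6.8}$$
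With the corresponding function $\psi$ from Lemma 4.1, define
$$\Phi=H_0+\sum_{k\ge0}\psi(U_k).$$
The sum is locally finite and vanishes near 0, so $\Phi$ is $C^3$ on $\mathbb R^n$.

*Active indices.* If no index is active at $y$, then $\Phi=H_0$ near $y$. There the Hessian is positive definite and $|D^3\Phi|\lesssim(D^2\Phi)^{3/2}$.

Otherwise the active indices form an interval $[k_0,k_1]$ of bounded length. Up to a constant, $\Phi$ is then locally the function of Lemma 4.2 built from $H_{k_0},\dots,H_{k_1+1}$.

Write $v=\alpha y+w$, orthogonally for $\|\cdot\|_y$, and put $N=\|w\|_y$. By (6.5), $t_k\sim1$ for every $k\ge1$ in $[k_0,k_1+1]$. By (6.4) and Lemma 6.2, $\|y\|_{ty}\ge R^{-C}$ whenever $t\sim1$. Then (1.2) gives $\|v_t\|_{ty}\sim N$ and $|\alpha_t(w)|\le R^CN$ for these $t$. For the functions in the local formula with $k\ge1$, Lemma 4.3 and (6.3) now yield
$$D^2H_k[v]\sim\Lambda N^2,\quad|D^3H_k[v]|\le(C|\alpha|+R^CN)D^2H_k[v],\quad|DU_k[w]|\le U_kR^CN.\tag{6.9}$$

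*The core.* Suppose $k_0=0$. We show that the last two estimates in (6.9) also hold for $k=0$, and that
$$D^2H_0[v]\ge\Lambda R^{-C}N^2,\quad D^2H_0[w]\le\Lambda R^CN^2,\quad\alpha^2\le CD^2H_0[v]+R^CN^2.\tag{6.10}$$

Here $f_0(ty)\le R^C\vartheta$ for $t\sim1$. So (6.2) gives $|Df(ty)[w]|\le\sqrt\vartheta R^CN$. This bounds $|DH_1[w]|$ by $JR^CN$, and in (H) it bounds $|DH_0[w]|$ in the same way.

In (H), we have $D^2H_0[v]\sim\Lambda\|v\|_y^2$, which gives (6.10) for large $\Lambda$. Since $\chi$ is self-concordant, (6.3) improves at any point $z$ to
$$|D^3f(z)[v]|\lesssim\|v\|_z^2\Big(\max_i\sqrt{\chi''(z_i)}\,|v_i|+\frac{|Df_0(z)[v]|}{2\vartheta+f_0(z)}\Big).$$
The expression in parentheses is a seminorm in $v$. It is at most 3 at $v=z$, and is always at most $C\|v\|_z$. Taking $z=y/8$ proves the third-derivative estimate.

In (G), we have $\vartheta\le R$ and $h_\Omega(y)\sim\beta$, so $|y|\sim1$. By (6.3) and (F1), the local norms of $f$ are comparable with $|\cdot|$ on a ball of absolute radius about 0. Lemma 6.2 therefore gives $\|\cdot\|_y\sim|\cdot|$. All the required estimates now follow from (1.1), (1.2) and $|DH_0[w]|\le\Lambda|w|$.

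*Self-concordance.* By (6.7)–(6.10), condition (4.2) holds with $E=C|\alpha|+R^CN$. Moreover, (4.1) gives $D^2\Phi[v]\ge\Lambda R^{-C}N^2$. We claim also that
$$\alpha^2\le CD^2\Phi[v]+R^CN^2 .$$
If $U_0\ge J/2$, then (6.8) provides an index $j$ with $U_j\in[J/2,QJ]$. The claim follows from Lemma 4.1(1), (6.8) and (6.9). If $U_0<J/2$, then $\lambda_0\ge1/3$, and the claim follows from (6.10).

Fix the exponent of $\Lambda$ so large that $E^2\lesssim D^2\Phi[v]$. By Lemma 4.2, $M\Phi$ is self-concordant for an absolute constant $M$. Let $B$ be the conjugate of $\theta\mapsto M\Phi(\theta/(M\Lambda))$.

*Domain and parameter.* By (F2), the domain of $B$ is the range of $\nabla\Phi/\Lambda$. By (4.1), this range lies in $\Omega$. When $U_{k-1}(y)\ge2QJ$, only $H_k,H_{k+1},\dots$ carry weight. So (6.6) gives
$$D\Phi(y)[y]/\Lambda\ge(1-2R^{-k})h_\Omega(y).\tag{6.11}$$
Thus the open convex domain of $B$ has support function $h_\Omega$, and it equals $\Omega$.

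Since $D^2H_k[y]=0$ for $k\ge1$, Lemma 4.1(1) and (6.7) give $D^2\Phi[y]\lesssim J^2/\omega^2$. By (F2), this is the asserted bound on the parameter.

*Length.* The minimizer of $B$ is 0, and its central paths are isometric to the rays in the metric of $M\Phi$. Along a ray each $U_j$ increases. By (6.11), the relative gap is at most $2R^{-k}$ when $U_{k-1}$ reaches $2QJ$. By then at most $k+C$ indices have been active, and each has contributed at most $C(\omega+\ln(\vartheta R))$.

The core contributes only within the bounded set $\{H_1\le4QJ\}$. Its contribution is therefore bounded uniformly over the rays. In (G) it is at most $C\ln R$, because $\Lambda|y|\le R^C$ on that set. This proves Proposition 6.1. ■

### 6.3 Proofs of Theorems 2.1 and 2.3

For Theorem 2.3, use (F4) and setting (G), with $\vartheta=n$, $R=R_0n$ and $\omega=1$.

For Theorem 2.1 only the upper bound remains. In setting (H), choose
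$$R=\max\{R_0,\eta^{1/C_2}\},\qquad\omega=\max\{1,R^{C_2}n/\sqrt\nu\}.$$
If $\omega\le\sqrt n$, Proposition 6.1 gives a $\nu$-barrier with
$$\rho(B)\lesssim1+\frac{\omega+\ln n}{\ln R}.$$

When $\eta\ge R_0^{C_2}$, we have $\omega=\max\{1,\ln n\}\le\sqrt n$ and $\ln R\asymp\ln(1+\eta)$, as required.

When $\eta<R_0^{C_2}$ and $\omega\le\sqrt n$, the bound is $\lesssim1+\ln n/\eta$, which suffices. In the remaining case $\omega>\sqrt n$, so $\nu\lesssim n$. Then $B_0$ itself satisfies $\rho(B_0)\le\sqrt n\lesssim\ln n/\eta$. ■

## 7 Application to Linear Optimization

The lengths above are the iteration counts of a standard method, the short-step scheme of [7, Section 4.2]. Here $\|\cdot\|_x^*$ is the dual local norm of $B$.

**Algorithm**

**Input:** a barrier $B$, its minimizer $x(0)$, and an objective $c\neq0$.

1. Set $x:=x(0)$ and $\tau:=0$.
2. Set $\tau:=\tau+5/(36\|c\|_x^*)$.
3. Set $x:=x+\nabla^2B(x)^{-1}(\tau c-\nabla B(x))$, and return to step 2.

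The following correspondence is of the kind established in [10].

**Lemma 7.1** *After $k$ iterations, the central path from $x(0)$ to $x(\tau)$ has length between $k/10$ and $k/5$. The gaps of $x$ and $x(\tau)$ agree within a factor $9/8$.*

**Proof.** Put $\theta=\nabla B(x)$ and use the local norms of $B^*$. Suppose that $\|\tau c-\theta\|_\theta\le1/9$. After step 2 this quantity is at most $1/4$. A Newton step reduces a decrement $r<1$ to at most $(r/(1-r))^2$, see [7], so step 3 restores the bound $1/9$.

The piece of the ray covered in step 2 lies within $1/4$ of $\theta$ in the norm $\|\cdot\|_\theta$. By (F1), its length is between $\frac34\cdot\frac5{36}$ and $\frac43\cdot\frac5{36}$. Finally, the distance from $x$ to $x(\tau)$ is at most $\ln(9/8)$, and the logarithm of the gap is 1-Lipschitz. ■

**Corollary 7.2** *On the hypercube, as $\epsilon\to0$, the best worst-case iteration count of the algorithm over $\nu$-barriers has order*
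$$\Big(1+\frac{\ln n}{\ln(1+\eta)}\Big)\ln\frac1\epsilon.$$
*On any convex body, with the barrier of Theorem 2.3, the algorithm reaches relative accuracy $\epsilon$ in $O(\ln(n/\epsilon))$ iterations.*

## 8 Concluding Remarks

On the hypercube, the barriers with the smallest parameter are far from having the shortest curves. For $n\le\nu\le(n/\ln n)^2$, the optimal coefficient of $\ln(1/\epsilon)$ multiplied by $\sqrt\nu$ has order $n$. In particular, Riemannian distance cannot give a $\sqrt n$ lower bound that is valid for all barriers.

We do not obtain a faster algorithm in arithmetic terms. The barrier of Theorem 2.2 is cheap, since its gradient and Hessian require only a bounded number of monotone scalar equations to be solved. However, its short segments point toward a solution that is not known in advance. The barrier of Theorem 2.3 has short central paths, but evaluating its conjugate requires points on central paths of the original barrier $B_0$.

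It remains open whether the exponent $C$ in Theorem 2.3 can be replaced by $2+\delta$. By Proposition 3.1, it cannot be smaller than 2.
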